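# Tight Fourth Moment Bounds on Small Deviations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of He, Zhang and Zhang that determines the best upper bound on $\mathrm{Prob}\{X\ge 0\}$ from the first, second and fourth moments of a nonconstant real random variable $X$. For distributions on three points, primal and dual feasibility both turn out to be lower bounds on the largest point. Taking the least value that satisfies both bounds produces a single curve of optimal distributions, and the intermediate value theorem does the rest. The argument extends to $\mathrm{Prob}\{X\ge a\}$ for every $a\ge0$ and every mean, so it also yields their theorem for mean zero and a positive threshold. Tightness is understood as a supremum, and we identify the one case in which it is not attained.

**Keywords:** probability of small deviation, fourth moment, moment problem.

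**MSC subject classification:** 60E15, 90C34.

## 1 Introduction

Let $M_1,M_2,M_4$ be real numbers with $M_2>M_1^2$ and $M_4\ge M_2^2$. These are necessary conditions on the moments of a nonconstant random variable. For $a\ge0$ we study

$$
Z(a)=\sup\left\{\mathrm{Prob}\{X\ge a\}\;:\;\mathsf E[X]=M_1,\ \mathsf E[X^2]=M_2,\ \mathsf E[X^4]=M_4\right\}. \tag{1.1}
$$

When $a$ is close to the mean, two moments say almost nothing about this probability, but the fourth moment does. He, Zhang and Zhang [4] computed $Z(0)$ for every mean, and $Z(a)$ for mean zero. Their proofs are long, mainly because of the work needed to establish tightness. Our aim is to remove that work.

### 1.1 Our results

Put

$$
\alpha=\sqrt{\frac{M_4-M_2^2}{M_2-M_1^2}},\qquad 
V_{\min}=\frac{2-\sqrt3}{2}M_1+\sqrt{(\sqrt3-1)M_2+\frac{7-4\sqrt3}{4}M_1^2}.
$$

The basic inequality of [4, Theorem 2.3] states that $Z(0)\le P_0(v)$ for every $v>0$, where

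$$
P_0(v)=1-\frac49(2\sqrt3-3)\left(-\frac{2M_1}{v}+\frac{3M_2}{v^2}-\frac{M_4}{v^4}\right). \tag{1.2}
$$

The main theorem, [4, Theorem 2.8], gives the exact value:

$$
Z(0)=\begin{cases}
1-M_1^2/M_2, & \text{if } M_1^2M_4\ge M_2^3 \text{ and } M_1<0;\\[2pt]
1, & \text{if } M_1^2M_4\ge M_2^3 \text{ and } M_1>0;\\[2pt]
\min_{v>0}P_0(v), & \text{if } M_1^2M_4< M_2^3 \text{ and } \alpha\ge\frac{\sqrt3-1}{2}V_{\min};\\[2pt]
\dfrac12+\dfrac{\alpha+2M_1}{2\sqrt{4M_2+\alpha^2+4M_1\alpha}}, & \text{if } M_1^2M_4< M_2^3 \text{ and } \alpha\le\frac{\sqrt3-1}{2}V_{\min}.
\end{cases} \tag{1.3}
$$

In Section 2 we determine $Z(a)$ for all $a\ge 0$ and all $M_1$ (Theorem 2.6). In Section 3 we obtain (1.3) by setting $a=0$, and [4, Theorem 2.11] by setting $M_1=0$. No result from the literature is assumed.

The new step is Lemma 2.3. Consider distributions on three points $-u<a<v$, and fix $u$. The mass at $a$ is nonnegative when $v$ is large enough. The associated quartic is dual feasible also when $v$ is large enough. At the least $v$ meeting both requirements, one of them is an equality, and this is exactly complementary slackness. As $u$ increases we therefore move along a curve of optimal distributions, and their fourth moments pass through every value we need.

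In [4], the two-point and three-point optimizers are constructed separately. The three-point optimizer comes from a stationarity equation for the dual objective, and the moments and objective values are then checked by expansion. For $a>0$ this requires a long appendix. Here nothing is differentiated, no stationarity equation is solved, and the primal and dual values agree by construction.

One assertion of [4, Theorem 2.8] needs a correction. It says that (1.3) is always attained. In the first case this fails when $M_1^2M_4>M_2^3$, for instance at $(M_1,M_2,M_4)=(-1,2,9)$. The value is still the supremum there, and in every other case it is attained.

### 1.2 Related Literature

Bounding a probability by a polynomial majorant, with a matching discrete distribution to show tightness, is a classical method; see Karlin and Studden [5]. Bertsimas and Popescu [1] put it in semidefinite form, and Guo, He, Jiang and Wang [3] give general optimality conditions for it. Zelen [10] treated the case in which the third moment is also known.

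The closest work is [4]. Our dual polynomials are theirs, as are the extremal distributions in the cases they cover. They also use a mixture to handle large fourth moments when $M_1>0$. What differs is the way the optimizers are found and verified. We know of no other proof of (1.3) for arbitrary $M_1$.

For mean zero there are other approaches. The constant $2\sqrt3-3$ appears in Lesley and Rotar [6]. Veraar [9] obtained the sharp bound for $a=M_1=0$ from Hölder's inequality. Li, Han, Jiang and Gao [7] study positive thresholds for standardized variables of bounded kurtosis. They check the same quartics by factorization, as we do in Lemma 2.1. In their central regime the value is expressed through a solution of an algebraic system, whose solvability their theorem reports for the parameters they evaluated.

We do not revisit the applications in [4]. In particular, the constant $1/8$ obtained there for Feige's problem has since been replaced by the optimal $1/e$ by other methods [2, 8].

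## 2 The Moment Problem: A Curve of Optimal Solutions

Fix $a\ge0$ and write $\sigma^2=M_2-M_1^2$. Let $\mathcal M$ be the class of random variables with mean $M_1$, second moment $M_2$ and finite fourth moment. A member of $\mathcal M$ is *feasible* if its fourth moment is $M_4$.

Call a polynomial $g(x)=y_0+y_1x+y_2x^2+y_4x^4$ *dual feasible* if $g(x)\ge\mathbf 1_{\{x\ge a\}}$ for all real $x$. A *contact point* is a point where equality holds. Since $g$ has no cubic term, $\mathsf E[g(X)]$ is the same for all feasible $X$, and it bounds $\mathrm{Prob}\{X\ge a\}$ from above. Hence, if a feasible $Y$ is supported on the contact points, then

$$
Z(a)=\mathrm{Prob}\{Y\ge a\}=\mathsf E[g(Y)]. \tag{2.1}
$$

We start with the dual side.

**Lemma 2.1.** *Let $u>v\ge a$ satisfy*

$$
2u(u-v)\le(a+v)^2. \tag{dual}
$$

*Put $\Delta=(u+v)^3(u-v)$ and $G(x)=(x^2-u^2)^2+2v(u-v)(x+u)^2$. Then $g=G/\Delta$ is dual feasible, and $-u$ and $v$ are contact points. If (dual) is an equality, then $a$ is also a contact point.*

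*Proof.* Clearly $G$ has no cubic term, $G\ge0$ and $G(-u)=0$. Let

$$
H(x)=(x^2-v^2)^2-2u(u-v)(x-v)^2=(x-v)^2\left((x+v)^2-2u(u-v)\right).
$$

Since $v(x+u)^2+u(x-v)^2=(u+v)(x^2+uv)$, we have

$$
G(x)-H(x)=(u^2-v^2)\left(u^2+v^2-2x^2+2(x^2+uv)\right)=\Delta .
$$

So $g=1+H/\Delta$. By (dual), $H\ge0$ on $[a,\infty)$. Also $H(v)=0$, and $H(a)=0$ if (dual) is an equality. □

When (dual) is an equality, $H(x)=(x-v)^2(x-a)(x+a+2v)$. Taking expectations in $g=1+H/\Delta$ gives the following bound.

**Corollary 2.2.** *Let $v\ge a$, $v>0$ and $u=\frac v2+\sqrt{\frac{v^2}4+\frac{(a+v)^2}2}$. Then*

$$
Z(a)\le P(v):=1+\frac{M_4-(3v^2+2av+a^2)M_2+2v(a+v)^2M_1-a^2v^2-2av^3}{(u+v)^3(u-v)}. \tag{2.2}
$$

For $a=0$ we have $u=\frac{1+\sqrt3}2v$ and $1/\Delta=\frac49(2\sqrt3-3)v^{-4}$, so $P$ is the function $P_0$ of (1.2).

We now turn to the primal side. For every $X\in\mathcal M$,

$$
B(r,t):=\mathsf E[(X-r)(X-t)]=\sigma^2+(M_1-r)(M_1-t).
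$$

If $r\ne M_1$, the affine function $B(r,\cdot)$ has the single root

$$
r'=M_1+\frac{\sigma^2}{M_1-r},
$$

which lies on the other side of $M_1$. Let $T_r$ be the random variable on $\{r,r'\}$ with mean $M_1$. It belongs to $\mathcal M$ because $B(r,r')=0$. Since $T_r^2-(r+r')T_r$ is constant, the variance of $T_r^2$ is $\sigma^2(r+r')^2$. Thus

$$
\mathrm{Prob}\{T_r=r\}=\frac{\sigma^2}{\sigma^2+(r-M_1)^2},\qquad \mathsf E[T_r^4]=M_2^2+\sigma^2(r+r')^2. \tag{2.3}
$$

On each side of $M_1$, both $r'$ and $r+r'$ are strictly increasing in $r$. Moreover $(\pm\sqrt{M_2})'=\mp\sqrt{M_2}$. Define

$$
M^*=\mathsf E[T_a^4]\quad\text{if } a\ne M_1,\qquad M^*=\infty\quad\text{if } a=M_1 .
$$

Given three distinct points $x,y,z$, assign to $x$ the weight

$$
w_x=\frac{B(y,z)}{(x-y)(x-z)}, \tag{2.4}
$$

and similarly to $y$ and $z$. By Lagrange interpolation these weights have total $1$, mean $M_1$ and second moment $M_2$. So they define a member of $\mathcal M$ whenever they are nonnegative.

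The next lemma is the heart of the proof.

**Lemma 2.3.** *Suppose that $a<\sqrt{M_2}$ and $M_2^2<M_4<M^*$. Then there are $u>v>a$ satisfying (dual), and a feasible $Y$ supported on $\{-u,a,v\}$, such that (dual) is an equality or $Y$ has no mass at $a$.*

*Proof.* For $u\ge\sqrt{M_2}$, let $v=v(u)$ be the least nonnegative number satisfying both (dual) and

$$
B(-u,v)\le0. \tag{primal}
$$

Since $u+M_1>0$ and $u>a$, solving the two inequalities gives

$$
v(u)=\max\left\{(-u)',\ \sqrt{3u^2+2au}-u-a\right\}.
$$

In particular, one of the two inequalities is an equality. The first entry of the maximum decreases from $\sqrt{M_2}$. The second lies in $(0,u)$ and tends to infinity. So $v(u)$ is continuous, $v(\sqrt{M_2})=\sqrt{M_2}$, $v(u)<u$ for $u>\sqrt{M_2}$, and $v(u)\to\infty$.

On the points $-u,a,v$, the weights (2.4) are

$$
w_{-u}=\frac{B(a,v)}{(u+a)(u+v)},\qquad 
w_a=\frac{-B(-u,v)}{(u+a)(v-a)},\qquad 
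w_v=\frac{B(a,-u)}{(u+v)(v-a)}.
$$

At $u=\sqrt{M_2}$, both $B(a,v)$ and $B(a,-u)$ are positive, because

$$
B(a,\pm\sqrt{M_2})=(\sqrt{M_2}\pm a)(\sqrt{M_2}\mp M_1).
$$

Let $u^*\le\infty$ be the first $u$ at which one of them vanishes. For $u<u^*$ we have $B(-u,v)\le0<B(-u,a)$, so $v>a$. All three weights are then nonnegative, and they define a variable $Y_u\in\mathcal M$. Either (dual) is an equality, or (primal) is and $w_a=0$.

It remains to choose $u$ so that $\mathsf E[Y_u^4]=M_4$. Let $R_u$ be the remainder of $x^4$ on division by $(x+u)(x-a)(x-v(u))$. It has degree at most two, so $\Phi(u)=\mathsf E[R_u(X)]$ does not depend on $X\in\mathcal M$. The function $\Phi$ is continuous on $[\sqrt{M_2},\infty)$, and $\Phi(u)$ is the fourth moment of any member of $\mathcal M$ supported on $\{-u,a,v(u)\}$. Applying this to $T_{\sqrt{M_2}}$ gives $\Phi(\sqrt{M_2})=M_2^2$.

If $a\ne M_1$, the root $a'$ of $B(a,\cdot)$ lies outside $[-\sqrt{M_2},\sqrt{M_2}]$. Since $-u\to-\infty$ and $v(u)\to\infty$, one of these two points reaches $a'$, and this first happens at $u^*<\infty$. Then $T_a$ is supported on $\{-u^*,a,v(u^*)\}$, so $\Phi(u^*)=M^*$.

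If $a=M_1$, then $B(a,\cdot)\equiv\sigma^2$ and $u^*=\infty$. In this case $\Phi(u)\ge u^4w_{-u}\ge\sigma^2u^2/4\to\infty$.

In both cases the intermediate value theorem gives $u\in(\sqrt{M_2},u^*)$ with $\Phi(u)=M_4$. Take $Y=Y_u$. □

Two ranges of the parameters remain. In the first, the fourth moment is too large to improve on Cantelli's one-sided inequality.

**Lemma 2.4.** *If $M_4\ge M^*$, then $Z(a)=\mathrm{Prob}\{T_a\ge a\}$. The supremum is attained, unless $a>M_1$ and $M_4>M^*$, in which case it is not.*

*Proof.* If $a<M_1$, then $\mathrm{Prob}\{T_a\ge a\}=1$ is trivially an upper bound. If $a>M_1$, the quadratic $(x-a')^2/(a-a')^2$ is dual feasible, and its contact points are exactly $a$ and $a'$. Hence $\mathrm{Prob}\{X\ge a\}\le\mathrm{Prob}\{T_a\ge a\}$ for all $X\in\mathcal M$, with equality only if $X$ is distributed as $T_a$.

If $M_4=M^*$, then $T_a$ is feasible and we are done. Otherwise let $r\uparrow M_1$, so that $\mathsf E[T_r^4]\to\infty$ by (2.3). Mix the distributions of $T_r$ and $T_a$ with weights $\varepsilon$ and $1-\varepsilon$, where

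$$
\varepsilon=\frac{M_4-M^*}{\mathsf E[T_r^4]-M^*}\to0 .
$$

The mixture is feasible, and it gives $[a,\infty)$ probability at least $(1-\varepsilon)\mathrm{Prob}\{T_a\ge a\}$. When $a<r<M_1$, it is supported on $[a,\infty)$. □

The second range is that of large thresholds. It is not needed for (1.3).

**Lemma 2.5.** *If $a\ge\sqrt{M_2}$ and $M_4<M^*$, then $Z(a)=\dfrac{M_4-M_2^2}{M_4-2a^2M_2+a^4}$, and the supremum is attained.*

*Proof.* We have $a>\sqrt{M_2}$, since $a=\sqrt{M_2}$ would give $M^*=M_2^2$. If $Y\in\mathcal M$ and $Y^2$ takes values in $\{r^2,a^2\}$, then

$$
\mathsf E[Y^4]=M_2^2+(a^2-M_2)(M_2-r^2).
$$

The right side equals $M^*$ at $r=|a'|$ and $M_2^2$ at $r=\sqrt{M_2}$. So it equals $M_4$ for some $r$ with $|a'|<r\le\sqrt{M_2}$. On the points $-r,r,a$, the weights (2.4) are

$$
w_{\pm r}=\frac{(a-M_1)(r\pm a')}{2r(a\mp r)}>0,\qquad w_a=\frac{M_2-r^2}{a^2-r^2}\ge0 .
$$

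They define a feasible $Y$ supported on contact points of the dual feasible polynomial $(x^2-r^2)^2/(a^2-r^2)^2$. By (2.1), $Z(a)=w_a$. Now substitute $M_2-r^2=(M_4-M_2^2)/(a^2-M_2)$. □

To collect the results, put

$$
s=\sqrt{4M_2+\alpha^2+4M_1\alpha},\qquad u_0=\frac{s+\alpha}2,\qquad v_0=\frac{s-\alpha}2 .
$$

**Theorem 2.6.** *Let $M_2>M_1^2$, $M_4\ge M_2^2$ and $a\ge0$.*

1. *If $M_4\ge M^*$, then $Z(a)=\sigma^2/(\sigma^2+(a-M_1)^2)$ when $a>M_1$, and $Z(a)=1$ when $a<M_1$.*
2. *If $M_4<M^*$ and $a\ge\sqrt{M_2}$, then $Z(a)=(M_4-M_2^2)/(M_4-2a^2M_2+a^4)$.*
3. *If $M_4<M^*$, $a<\sqrt{M_2}$ and $2\alpha u_0\le(a+v_0)^2$, then $Z(a)=\frac12+\frac{\alpha+2M_1}{2s}$.*
4. *If $M_4<M^*$, $a<\sqrt{M_2}$ and $2\alpha u_0\ge(a+v_0)^2$, then $Z(a)=\min\{P(v): v\ge a,\ v>0\}$.*

*The supremum (1.1) fails to be attained exactly when $a>M_1$ and $M_4>M^*$.*

*Proof.* Parts 1 and 2 are Lemmas 2.4 and 2.5. Assume now that $M_4<M^*$ and $a<\sqrt{M_2}$.

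We have $B(-u_0,v_0)=M_2+\alpha M_1-u_0v_0=0$, so $v_0'=-u_0<M_1<v_0$ and $v_0+v_0'=-\alpha$. By (2.3), $T_{v_0}$ is feasible. Also $v_0>a$. This is clear if $a\le M_1$. If $M_1<a<\sqrt{M_2}$, then $a+a'<0$, so $M_4<M^*$ reads $a+a'<v_0+v_0'$, and $v_0>a$ follows by monotonicity. Consequently

$$
\mathrm{Prob}\{T_{v_0}\ge a\}=\frac{u_0+M_1}{u_0+v_0}=\frac12+\frac{\alpha+2M_1}{2s}.
$$

If $\alpha=0$, only part 3 applies, and $T_{v_0}$ is the only feasible distribution because $X^2$ must be constant. So let $\alpha>0$. The condition in part 3 is (dual) for the pair $(u_0,v_0)$.

If this condition holds, Lemma 2.1 and (2.1) show that $T_{v_0}$ is optimal, which proves part 3. If it holds with equality, they also give $Z(a)=P(v_0)$.

If it fails, take $u,v,Y$ from Lemma 2.3. Suppose $Y$ had no mass at $a$. Then $Y$ would be $T_v$ with $v'=-u$, and (2.3) would give $v+v'=-\alpha$. This forces $(u,v)=(u_0,v_0)$, which is impossible because $(u,v)$ satisfies (dual). Hence (dual) is an equality. By Lemma 2.1 and (2.1), $Y$ is optimal and $Z(a)=P(v)$. Together with Corollary 2.2, this proves part 4. □

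## 3 Applications: The Bounds of He, Zhang and Zhang

Only a translation of notation is left.

**Theorem 3.1** ([4, Theorem 2.8]). *If $M_2>M_1^2$ and $M_4\ge M_2^2$, then $Z(0)$ is given by (1.3). It is attained except when $M_1<0$ and $M_1^2M_4>M_2^3$.*

*Proof.* Take $a=0$ in Theorem 2.6. If $M_1\ne0$, then $a'=M_2/M_1$ and $M^*=M_2^3/M_1^2$. If $M_1=0$, then $M^*=\infty$. So $M_4\ge M^*$ means $M_1^2M_4\ge M_2^3$, and part 1 gives the first two lines of (1.3).

Parts 4 and 3 give the last two lines, once we match the conditions. Let $\rho=\frac{1+\sqrt3}2$ and $y=\alpha/(\rho-1)\ge0$. Since $u_0,v_0>0$,

$$
2\alpha u_0\le v_0^2\iff u_0\le\rho v_0\iff y\le v_0\iff (y+u_0)(y-v_0)\le0 .
$$

Using $u_0-v_0=\alpha=(\rho-1)y$ and $u_0v_0=M_2+\alpha M_1$, we get

$$
(y+u_0)(y-v_0)=\rho y^2-(\rho-1)M_1y-M_2 .
$$

The quadratic on the right has one negative root, and its positive root is $V_{\min}$. The condition is therefore $y\le V_{\min}$, that is, $\alpha\le\frac{\sqrt3-1}2V_{\min}$. The same equivalences hold with all inequalities reversed. □

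**Theorem 3.2** ([4, Theorem 2.11]). *Let $M_1=0$, $M_2>0$, $M_4\ge M_2^2$ and $a>0$. Put $K=M_4/M_2^2$, $L=M_2/a^2$ and*

$$
W=\sqrt{K-1+\sqrt{K^2+2K-3}}-\frac{\sqrt{K+3}-\sqrt{K-1}}2 .
$$

*Then*

$$
Z(a)=\begin{cases}
\dfrac{M_2}{M_2+a^2}, & \text{if } K\ge L+\frac1L-1;\\[8pt]
\dfrac{M_4-M_2^2}{M_4-2a^2M_2+a^4}, & \text{if } K< L+\frac1L-1 \text{ and } L<1;\\[8pt]
\dfrac12+\sqrt{\dfrac14-\dfrac1{K+3}}, & \text{if } K< L+\frac1L-1,\ L>1 \text{ and } \frac1{\sqrt L}\ge W;\\[8pt]
\min_{v\ge a}P(v), & \text{otherwise.}
\end{cases}
$$

*Proof.* Here $a'=-M_2/a$, so $M^*=M_2^2(L+\frac1L-1)$. Also $\alpha=\sqrt{M_2(K-1)}$ and $s=\sqrt{M_2(K+3)}$, whence $\sqrt{2\alpha u_0}-v_0=W\sqrt{M_2}$. The four lines are now the four parts of Theorem 2.6. □

For comparison with [4], the function $P$ there is (2.2) with $M_1=0$ and the denominator multiplied out. The second and third cases there also allow $K=L+\frac1L-1$, where both formulas reduce to the first. The term $a^4$ in the second line is misprinted as $a^2$ in the statement in [4], but is correct in its proof.
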